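# Capacity of Structured Networks with Arbitrary Weight Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold node with $p$ independent weights has capacity $2p$. If $a$ output nodes share $p$ weights, counting parameters gives the upper bound $2p/a$, which can be far from the truth.

We determine the capacity of a threshold layer under an arbitrary linear scheme of weight sharing. It is asymptotic to a minimum over the subspaces $U$ of the output space: the number of weights acting on $U$, divided by the mean dimension of the part of $U$ supported on a random half of the outputs. This value is attained on almost all inputs. The formula holds whenever the Vapnik-Chervonenkis dimension is large compared with $\ln a$ plus the number of symmetry classes of outputs. In the same range we determine that dimension and the logarithm of the whole growth function. A corresponding formula holds for analytic multi-layer networks that are trained in the output layer or linearized in all weights. Finally, convolutional tanh networks are shown to store at least two output bits per hidden weight.

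## 1 Introduction

Time delay, convolutional and equivariant networks encode prior knowledge by using the same weights at many nodes. The outputs of these nodes can then no longer be adjusted separately. How much storage capacity is left?

For a single node Cover [6] gave the complete answer. With $p$ weights it realizes
$$C(m,p):=2\sum_{i=0}^{p-1}\binom{m-1}{i}$$
dichotomies of $m$ inputs in general position, so its capacity is $2p$. Kröner and Moratz [12] considered $a$ nodes that share one weight vector up to permutations. They proved the upper bounds $C(ma,p)$ for the growth function and $2p/a$ for the capacity, and combined such bounds over node classes and layers. Their count is exact for disjoint receptive fields. It leaves open the effect of overlap and of the particular sharing scheme.

Shawe-Taylor [18] also gives bounds in terms of the number of free weights. Estimates for group convolutional and invariant networks are found in [16, 7]. The closest exact result is due to Farrell et al. [8]. It concerns one invariant output and reduces to Cover's theorem on the fixed subspace of the group. To our knowledge no general formula was known for several outputs with shared weights.

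In this paper we prove such a formula. Section 2 introduces the quantities that enter it. In section 3 we reduce the storage problem to the independence of a random half of the outputs. We solve this problem first for one layer (Theorems 1 and 2) and then treat multi-layer architectures (Theorems 3 and 4). Section 4 discusses the results and their limits.

## 2 Definitions

An *architecture* with $e$ inputs, $a$ outputs and $p\ge1$ free weights is a map $F:\mathbb R^p\times\mathbb R^e\to\mathbb R^a$. The output node $o\in[a]:=\{1,\dots,a\}$ emits the sign of $F_o(w,x)$. For an *input matrix* $X=(x_1,\dots,x_m)$ let $\Delta(X)$ be the number of matrices $(\operatorname{sign}F_o(w,x_l))_{l,o}$ without zero entries that occur as $w$ varies. As in [12], the *growth function*, the *Vapnik-Chervonenkis dimension* and the *capacity* are
$$g(m):=\max_X\Delta(X),\quad d_{VC}:=\sup\{m\mid g(m)=2^{ma}\},\quad c:=\sup\{m\mid g(m)\ge\tfrac12 2^{ma}\}.$$
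"Almost all" refers to Lebesgue measure.

A *structured layer* is an architecture $F(w,x)=L(w)x$ whose $(a\times e)$-matrix $L(w)$ depends linearly on $w$. This includes every way of tying weights, with any overlap of receptive fields. Thresholds are weights of an additional positive input.

A *symmetry group* of the layer is a group $G$ of permutations of the outputs that leaves the column space of every $L(w)$ invariant. We fix such a group and write $\omega$ for its number of orbits. The trivial group is always allowed and gives $\omega=a$. For one output channel of an equivariant layer we have $\omega=1$.

For $S\subseteq[a]$ let $\mathbb R^S\subseteq\mathbb R^a$ be the space of vectors supported on $S$. For a subspace $U\subseteq\mathbb R^a$ put
$$r(U):=\operatorname{codim}\{w\mid u^{\top}L(w)=0\ \text{ for all }u\in U\},$$
$$f_S(U):=\dim(U\cap\mathbb R^S),\qquad \varphi(U):=2^{-a}\sum_{S\subseteq[a]}f_S(U).$$
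Thus $r(U)$ counts the weights that act on the output combinations in $U$. The two decisive numbers are
$$\mu:=\min_{U\ne0}\frac{r(U)}{\dim U},\qquad \kappa:=\min_{U\ne0}\frac{r(U)}{\varphi(U)}.\tag{1}$$
From $f_S(U)+f_{[a]\setminus S}(U)\le\dim U$ and $\varphi(\mathbb R^a)=a/2$ we get $2\mu\le\kappa\le2p/a$.

A function $H$ on subspaces is *supermodular* if $H(U+W)+H(U\cap W)\ge H(U)+H(W)$. The functions $f_S$ are supermodular, and both $f_S$ and $\dim-f_S$ are nondecreasing. The function $-r$ is supermodular too, because $r(U)$ is the dimension of the span of the linear forms $w\mapsto u^\top L(w)x$ with $u\in U$, $x\in\mathbb R^e$.

It follows that the zeros of the nonnegative function $r-\kappa\varphi$ are closed under sums. They are permuted by $G$, so the largest one is $G$-invariant. The same holds for $r-\mu\dim$. Hence both minima in (1) may be restricted to invariant subspaces.

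## 3 Determination of the capacity

All derivations start from one reduction, which replaces random signs by a random subset of the outputs.

Let $\Phi:\mathbb R^p\to\mathbb R^N$ be odd and real analytic. For $T\subseteq[N]$ let $Z(T)$ be the common zero set of the $\Phi_i$, $i\in T$, on the unit sphere. Call $T$ *free* if $\dim Z(T')\le p-1-|T'|$ for all $T'\subseteq T$, where $\dim\emptyset=-1$. For linear $\Phi$ this means that the forms $\Phi_i$, $i\in T$, are linearly independent. Put $T_{<i}:=T\cap[i-1]$ and call $T$ *good* if $T_{<i}\cup\{i\}$ is free for every $i\in[N]$.

**Lemma 1.** *Let $\Delta$ be the number of sign vectors of $\Phi$ without zero entries, and let $q$ be the fraction of subsets of $[N]$ that are not free. Then*
$$\Delta\ \ge\ \#\{\text{good sets}\}\ \ge\ (1-2q)\,2^N .$$
*If $\Phi$ is linear, then also $\Delta\le\#\{\text{free sets}\}=(1-q)\,2^N$.*

For linear $\Phi$ the good sets are the sets without broken circuits, which are known to count the regions of an arrangement [20]. For nonlinear $\Phi$ we combine Cover's recursion with the classical cutting of antipodal cycles [19].

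*Proof.* Triangulate $\mathbb{RP}^{p-1}$ compatibly with the zero sets of the $\Phi_i$ [13], and lift the triangulation to the sphere. Each $\Phi_i$ has constant sign on each open simplex. Let $\tau$ be the antipodal map, and take chains modulo 2. A $\tau$-invariant cycle corresponds to a cycle of $\mathbb{RP}^{p-1}$. Call it *essential* if the latter is not a boundary. If $z=b+\tau b$ is essential of dimension $k\ge1$, then $\partial b$ is essential, because the connecting maps of the transfer sequence are isomorphisms [10, proof of Proposition 2B.6].

Let $n_i(z)$ be the number of sign vectors of $(\Phi_i,\dots,\Phi_N)$ without zeros on the support of $z$. We show by downward induction on $i$: if $T\subseteq[i-1]$ and $z$ is an essential cycle in $Z(T)$ of dimension $k=p-1-|T|$, then $n_i(z)$ is at least the number of good sets $R$ with $R_{<i}=T$.

We may assume that such an $R$ exists. Then $T\cup\{i\}$ is free, so $\Phi_i$ vanishes on no open $k$-simplex of $z$. Let $b$ be the sum of those on which it is positive. Then $z=b+\tau b$. For $i=N$ both signs occur, which proves the claim.

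Let $i<N$. A sign vector of $(\Phi_{i+1},\dots,\Phi_N)$ without zeros persists in a neighbourhood, so on $z$ it extends by at least one sign of $\Phi_i$. Since $\partial b=\partial\tau b$, each simplex of $\partial b$ is a face of a positive and of a negative simplex. Hence $\partial b$ lies in $Z(T\cup\{i\})$, and its sign vectors extend by both signs. Thus
$$n_i(z)\ge n_{i+1}(z)+n_{i+1}(\partial b).$$
By induction the two terms bound the numbers of sets $R$ with $i\notin R$ and with $i\in R$. For $k=0$ the second term is omitted. In that case $i\in R$ is impossible, since $T\cup\{i,i+1\}$ has $p+1$ elements. Taking $i=1$ and the whole sphere gives the first inequality.

If a uniformly random set $R$ is not good, consider the first $i$ for which $R_{<i}\cup\{i\}$ is not free. Whether $i$ is this index depends only on $R_{<i}$. With conditional probability $1/2$ we have $i\in R$, and then $R$ is not free. This gives the second inequality.

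Finally, a set of sign vectors is no larger than the family of coordinate sets that it shatters [15]. A nontrivial relation $\sum\lambda_i\Phi_i=0$ excludes the signs of $\lambda$ on its support. So for linear $\Phi$ all shattered sets are free. $\square$

We apply the lemma to the $N=ma$ functions $w\mapsto F_o(w,x_l)$. A subset is then a sequence $T=(S_1,\dots,S_m)$ of sets $S_l\subseteq[a]$. If $F$ is linear in $w$ and analytic in $x$, then $T$ is free either for almost all $X$ or for none. In the first case we call $T$ *independent*. Let $q(m)$ be the probability that a uniformly random $T$ is not independent. For almost all $X$ we obtain
$$1-2q(m)\ \le\ \frac{\Delta(X)}{2^{ma}}\ \le\ \frac{g(m)}{2^{ma}}\ \le\ 1-q(m).\tag{2}$$

### 3.1 Structured one-layer architectures

**I)** We begin with a criterion for independence in the manner of Rado's theorem [17]. Its necessary and sufficient conditions differ only by $\omega\dim U$.

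**Lemma 2.** *Let a structured layer and $T=(S_1,\dots,S_m)$ be given. If $T$ is independent, then $\sum_l f_{S_l}(U)\le r(U)$ for all $U$. Conversely, $T$ is independent if*
$$\sum_{l=1}^m f_{S_l}(U)\le r(U)-\omega\dim U\quad\text{for all }U.\tag{3}$$

*Proof.* If $T$ is free for $X$, the map $(u_l)\mapsto\sum_l u_l^\top L(\cdot)x_l$ is injective on $\bigoplus_l\mathbb R^{S_l}$. It sends $\bigoplus_l(U\cap\mathbb R^{S_l})$ into a space of dimension $r(U)$. This proves the first statement.

For the converse we estimate the dimension of
$$Y:=\{(w,X)\mid (L(w)x_l)_o=0\ \text{ for all } l \text{ and } o\in S_l\}$$
through its two projections. We use the fibre dimension formula for semialgebraic sets [5].

The space $U(w):=\ker L(w)^\top$ is $G$-invariant. The rows of $L(w)$ with indices in $S$ have rank $|S|-f_S(U(w))$. So the fibre of $Y$ over $w$ has dimension
$$me-|T|+\sum_l f_{S_l}(U(w)),\qquad |T|=\sum_l|S_l|.\tag{4}$$

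Fix a decomposition of $\mathbb R^a$ into irreducible invariant subspaces. Every invariant subspace has a complement that is a sum of some of them. Hence $\mathbb R^p$ is a finite union of semialgebraic sets $P$ on which $\dim U(w)$, $r(U(w))$ and (4) are constant, and on which $U(w)$ has a fixed invariant complement $B$.

Let $A:=B^\perp$. For $w\in P$ the space $U(w)$ is the graph of an equivariant linear map $h(w):A\to B$. An equivariant map $A\to\mathbb R^a$ is determined by one output coordinate from each orbit. So $h(w)$ lies in a space of dimension at most $\omega\dim A=\omega\dim U(w)$. By the definition of $r$, each fibre of $h$ has dimension at most $p-r(U(w))$. Therefore
$$\dim P\le p-r(U(w))+\omega\dim U(w).$$
Adding (4) and using (3) gives $\dim Y\le p+me-|T|$.

If $T$ were not independent, every fibre of $Y$ over an input matrix would have dimension at least $p-|T|+1$. This contradicts the bound on $\dim Y$. $\square$

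Condition (3) must be verified for infinitely many subspaces at once. The next lemma does this at the cost of a factor $a$. Its proof imitates the trace exponential method for random matrices [2], with Harder-Narasimhan slopes [9] in the role of eigenvalues. Neither theory is needed to read it.

**Lemma 3.** *Let $S_1,\dots,S_m$ be independent copies of a random set $S$ with $k\,\mathbb E f_S(U)\le r(U)$ for all $U$, where $k>0$. Let $0<\varepsilon<1$, $m\le(1-\varepsilon)k$ and $s\ge0$. Then with probability at least $1-a\exp(-\varepsilon^2\mu/4+\varepsilon s/2)$,*
$$\sum_{l=1}^m f_{S_l}(U)\le r(U)-s\dim U\quad\text{for all }U.$$

*Proof.* Put $t:=\varepsilon/2$ and $\theta:=\exp(t)$. For a function $H$ on subspaces with finitely many values and $H(0)=0$ define
$$\gamma_H(\lambda):=\max_U\,\bigl(H(U)-\lambda\dim U\bigr),\qquad \Psi(H):=t^2\int_{-\infty}^{\infty}\theta^{\lambda}\gamma_H(\lambda)\,d\lambda .$$
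Then $\Psi\ge0$ and $\Psi(0)=a$. If $H(U)\ge\lambda_0\dim U$ for some $U\ne0$, then $\gamma_H(\lambda)\ge\max(\lambda_0-\lambda,0)$, and so $\Psi(H)\ge\theta^{\lambda_0}$.

Let $H$ be supermodular. Then so is $H':=H-(\theta/k)\,r$. We claim that
$$\mathbb E\,\Psi(H'+f_S)\le\Psi(H).\tag{5}$$
Choose maximizers $U_\lambda$ of $K_\lambda:=H'-\lambda\dim$, piecewise constant in $\lambda$. Evaluating $H$ at $U_\lambda$ gives
$$\gamma_H(\lambda)\ge\gamma_{H'}(\lambda)+(\theta/k)\,r(U_\lambda).\tag{6}$$
For every subspace $W$, supermodularity yields
$$K_\lambda(W\cap U_\lambda)\ge K_\lambda(W)+K_\lambda(U_\lambda)-K_\lambda(W+U_\lambda)\ge K_\lambda(W).$$
Since $\dim-f_S$ is nondecreasing, the function $K_\lambda-(\dim-f_S)=H'+f_S-(\lambda+1)\dim$ therefore attains its maximum at a subspace of $U_\lambda$. As $f_S$ is nondecreasing too,
$$\gamma_{H'+f_S}(\lambda+1)\le\gamma_{H'}(\lambda+1)+f_S(U_\lambda).$$
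Multiply by $t^2\theta^{\lambda+1}$, integrate and take expectations:
$$\mathbb E\,\Psi(H'+f_S)\le\Psi(H')+t^2\int\theta^{\lambda}\,\frac{\theta}{k}\,r(U_\lambda)\,d\lambda .$$
By (6) the right side is at most $\Psi(H)$. This proves (5).

Apply (5) successively, conditioning on the earlier sets. For $H_m:=\sum_l f_{S_l}-(m\theta/k)\,r$ we get $\mathbb E\,\Psi(H_m)\le a$. Moreover $m\theta/k\le(1-\varepsilon)\exp(\varepsilon/2)\le1-\varepsilon/2$. If the asserted inequality fails at $U$, then $U\ne0$ and
$$H_m(U)\ge\tfrac{\varepsilon}{2}r(U)-s\dim U\ge(\varepsilon\mu/2-s)\dim U .$$
Hence $\Psi(H_m)\ge\exp(\varepsilon^2\mu/4-\varepsilon s/2)$, and Markov's inequality completes the proof. $\square$

**II)** We can now determine the capacity.

**Theorem 1.** *Let a structured layer with $\mu>0$ be given, and let $0<\varepsilon<1$.*

*(a) $\lfloor\mu\rfloor-\omega\le d_{VC}\le\mu$.*

*(b) If $m\le(1-\varepsilon)\kappa$, then $\Delta(X)/2^{ma}\ge1-2a\exp(-\varepsilon^2\mu/4+\varepsilon\omega/2)$ for almost all $X$.*

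*(c) If $m\ge(1+\varepsilon)\kappa$, then $\Delta(X)/2^{ma}\le\exp(-\varepsilon^2\mu/4)$ for all $X$.*

*Consequently, as $\mu/(\omega+\ln a)\to\infty$,*
$$c=\left(1+\mathcal O\Bigl(\frac{\omega}{\mu}+\sqrt{\frac{\ln 2a}{\mu}}\Bigr)\right)\cdot\min_{U\ne0}\frac{r(U)}{\varphi(U)}$$
*with an absolute implied constant.*

*Proof.* By (2), $g(m)=2^{ma}$ holds exactly if $([a],\dots,[a])$ is independent. So (a) follows from Lemma 2.

Lemma 3 with uniform $S$, $k=\kappa$ and $s=\omega$ bounds the probability that (3) fails. Together with (2) this gives (b).

For (c) let $U$ attain $\kappa$. The variables $f_{S_l}(U)/\dim U$ are independent and lie in $[0,1]$. Their sum has mean
$$M\ge(1+\varepsilon)\frac{r(U)}{\dim U}\ge(1+\varepsilon)\mu .$$
If $T$ is independent, the sum is at most $M/(1+\varepsilon)$ by Lemma 2. By Chernoff's bound this has probability at most $\exp\bigl(-\varepsilon^2M/(2(1+\varepsilon)^2)\bigr)\le\exp(-\varepsilon^2\mu/4)$. Now use (2).

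For the last statement take $\varepsilon=2\omega/\mu+2\sqrt{\ln(4a)/\mu}$. $\square$

*Remark.* If the outputs split into blocks with separate weights, such as channels or the node classes of [12], then $\Delta(X)$ is a product over the blocks. So $c\sim\min_i\kappa_i$, provided that $\min_i\mu_i/(\omega_i+\ln a)\to\infty$.

*Example 1 (a mirror pair).* Two nodes with net inputs $u\cdot x+v\cdot y+v'\cdot z$ and $u\cdot x+v'\cdot y+v\cdot z$ form one node class. Let $v,v'\in\mathbb R^t$. The nontrivial invariant subspaces are the lines spanned by $(1,-1)$ and $(1,1)$. They have $\varphi=1/4$, and $r=t$ and $r=p-t$ respectively. Hence $c\sim\min(4t,p)$ as $t\to\infty$. The bound $2p/a=p$ can thus be too large by any factor.

*Example 2 (permutation equivariance).* Let $a\ge2$ and $F_o=w\cdot(x^o-\bar x)+v\cdot x^0$. Here $x^1,\dots,x^a\in\mathbb R^k$ have mean $\bar x$, and $x^0\in\mathbb R^s$. The nonzero invariant subspaces are the constants, their orthogonal complement and $\mathbb R^a$. This gives
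$$\kappa=\min\Bigl\{2^a s,\ \frac{k}{a/2-1+2^{-a}},\ \frac{2(k+s)}{a}\Bigr\},\qquad \mu=\min\Bigl\{s,\frac{k}{a-1}\Bigr\}.$$
The ratio $c/d_{VC}$, which is 2 for a single node, can therefore approach every value between $2$ and $2^a$.

*Example 3 (group convolution).* Let $G$ be any finite group, $D\subseteq G$ and $F_o=\sum_{h\in D}w_h\cdot x(oh)$ with $o\in G$, $w_h\in\mathbb R^k$. For invariant $U$, the number $r(U)$ is $k$ times the dimension of the restriction of $U$ to $D^{-1}$. Choose $\dim U$ coordinates that determine the vectors of $U$. Their translates do so too, and some translate meets $D^{-1}$ in at least $|D|\dim U/a$ points. Hence $\mu=p/a$ and $\kappa=2p/a$. So $c\sim2p/a$ for every group and every filter support, once $p/a$ is large compared with $\ln 2|G|$.

*Remark.* The formula can fail when $\mu$ is only proportional to $\omega$. Let $a=\omega=3n$ with $n$ large, and $F=AQx+Wx'$. The weights are a symmetric $(2n\times2n)$-matrix $Q$ and a $(3n\times s)$-matrix $W$, where $s=\lceil n/100\rceil$. The fixed $(3n\times 2n)$-matrix $A$ has nonzero maximal minors. For $j=\dim A^\top U$ we have
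$$r(U)=s\dim U+2nj-\binom j2,\qquad \varphi(U)\le\min\Bigl\{\frac{j+n}2,\ j+\mathbb E\max(|S|-2n,0)\Bigr\}.$$
The expectation is exponentially small. Using the second bound for $j\le n$ and the first for $j\ge n$ gives $\kappa\ge4n/3$. Also $\mu\ge s\ge\omega/300$. But for $m=\lceil1.2n\rceil$ all $ma$ forms together have rank at most $2nm-\binom m2+3ns\sim1.71n^2$, whereas a random $T$ has about $1.8n^2$ elements. So $c\le0.9\kappa$ by (2).

**III)** Lemma 3 allows any distribution of $S$, and this yields the growth function beyond the capacity. Let $\mathcal H$ denote entropy in bits, and put
$$E(m):=\max\bigl\{m\,\mathcal H(\pi)\ \bigm|\ m\,\mathbb E_{S\sim\pi}f_S(U)\le r(U)\ \text{ for all }U\bigr\},$$
where $\pi$ ranges over the distributions on subsets of $[a]$.

**Theorem 2.** *Every structured layer satisfies $\log_2g(m)\le E(m)$. As $\mu/(\omega+\ln a)\to\infty$,*
$$\log_2 g(m)=(1-o(1))\,E(m)\quad\text{uniformly in }m .$$

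*Proof.* Choose $T$ uniformly among the independent sequences. Its components have a common distribution $\pi$, which is admissible by Lemma 2. Lemma 1 gives $\log_2g(m)\le\mathcal H(T)\le m\mathcal H(\pi)$.

For $m\le\mu-\omega$ we have $g(m)=2^{ma}$, and the lower bound holds. So let $m>\mu-\omega$. Mixing the uniform distribution, with weight $\min(1,\mu/m)$, and the empty set shows that $E(m)\ge a\min(m,\mu)\to\infty$.

Fix $0<\varepsilon<1$, put $n:=\lfloor(1-\varepsilon)m\rfloor$, and draw $T=(S_1,\dots,S_n)$ independently from an optimal $\pi$. Let $A_j$ be the set of sequences with
$$\sum_l f_{S_l}(U)\le r(U)-(\omega+j)\dim U\quad\text{for all }U.$$
By Lemma 3 with $k=m$ we have $\Pr(A_2)\to1$, uniformly in $m$.

Pad a member of $A_1$ with empty sets to length $m$. It still satisfies (3) after one element is added, so it is good. Thus $g(m)\ge|A_1|$ by Lemma 1.

Let $B_l$ be the event that the inequalities of $A_2$ hold with the $l$-th summand omitted. Then $A_2\subseteq B_l\subseteq A_1$, and $B_l$ is independent of $S_l$. The entropy of $T$ conditioned on $A_1$ is at most $\log_2|A_1|$, so
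$$\log_2|A_1|\ge\sum_{l=1}^n\mathbb E\bigl[-\log_2\pi(S_l)\bigm|A_1\bigr]+\log_2\Pr(A_1)\ge\Pr(A_2)\,n\,\mathcal H(\pi)-o(1).$$
This is $(1-\varepsilon-o(1))E(m)$, and $\varepsilon$ was arbitrary. $\square$

### 3.2 Structured multi-layer architectures

**I)** Consider a network of any depth with analytic transfer functions and arbitrary weight sharing. If only its output layer is trained, it has the form
$$F(w,x)=J(x)w\tag{7}$$
with a real analytic $(a\times p)$-matrix $J(x)$. The same form describes its linearization in the weights of all layers [11], where $J$ is the Jacobian at the initial weights.

The critical output combinations may now depend on $x$, so we minimize over spaces $B$ of linear forms in $w$. By analyticity,
$$\delta_S(B):=\dim\{u\in\mathbb R^S\mid u^\top J(x)\in B\}$$
has the same value for almost all $x$. Write $h(B):=\delta_{[a]}(B)$ and, with $S$ uniform,
$$\mu^*:=\min_{h(B)>0}\frac{\dim B}{h(B)},\qquad\kappa^*:=\min_{h(B)>0}\frac{\dim B}{\mathbb E\,\delta_S(B)} .$$

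**Theorem 3.** *Let an architecture (7) with $\mu^*>0$ be given, and let $0<\varepsilon<1$.*

*(a) $\mu^*-a\le d_{VC}\le\mu^*$.*

*(b) If $m\le(1-\varepsilon)\kappa^*$, then $\Delta(X)/2^{ma}\ge1-2a\exp(-\varepsilon^2\mu^*/(4a))$ for almost all $X$.*

*(c) If $m\ge(1+\varepsilon)\kappa^*$, then $\Delta(X)/2^{ma}\le\exp(-\varepsilon^2\mu^*/4)$ for all $X$.*

*Consequently $c\sim\kappa^*$ as $\mu^*/(a\ln2a)\to\infty$.*

Part (a) is close to the stationarity argument for secant varieties [1, 4]. For (b) we develop a probabilistic form of that argument.

*Proof.* As in Lemma 2, an independent $T$ satisfies $\sum_l\delta_{S_l}(B)\le\dim B$. The upper bound in (a) and part (c) follow as in Theorem 1, with $h(B)$ in place of $\dim U$.

Since $\mu^*>0$, the row space $V(x)$ of $J(x)$ has dimension $a$ for almost all $x$. Let $B^\circ$ be the smallest subspace that contains $V(x)\cap B$ for almost all $x$. It is almost surely spanned by these intersections along an independent Gaussian sequence of inputs, which settles measurability. The space $B^\circ\subseteq B$ increases with $B$. We have $h(B^\circ)=h(B)$ and hence $\dim B^\circ\ge\mu^*h(B)$. If $B'\subseteq B$ and $h(B')=h(B)$, their intersections with $V(x)$ agree almost everywhere, so $B'^\circ=B^\circ$.

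Draw Gaussian inputs $x_l$ and uniform sets $S_l$, all independent. Let $V_l$ be spanned by the rows of $J(x_l)$ with indices in $S_l$. Put $B_m:=V_1+\dots+V_m$, and let $B_{m,l}$ be this sum without $V_l$. Call $l$ *pivotal* if $h(B_{m,l})<h(B_m)$.

Since $x_l$ is independent of $B_{m,l}$, we have $V_l\cap B_{m,l}\subseteq B_{m,l}^\circ$ almost surely. Write an element of $B_m^\circ$ as $\sum_l v_l$ with $v_l\in V_l$. If $l$ is not pivotal, this element lies in $B_{m,l}^\circ\subseteq B_{m,l}$. Then $v_l$ lies in $B_{m,l}$, and therefore in $B_{m,l}^\circ$. Thus
$$\dim B_m^\circ\le\sum_{l=1}^m\dim(V_l\cap B_{m,l}^\circ)+a\cdot\#\{\text{pivotal }l\}.$$

Put $D_m:=\mathbb E\dim B_m^\circ$ and $H_m:=\mathbb E\,h(B_m)$. By independence, each term of the sum has mean at most $D_{m-1}/\kappa^*\le D_m/\kappa^*$. Each index is pivotal with probability at most $H_m-H_{m-1}$. Using $D_m\ge\mu^*H_m$ we get, for $m\le\kappa^*$,
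$$(1-m/\kappa^*)\,\mu^*H_m\le am\,(H_m-H_{m-1}).\tag{8}$$

For $m\le(1-\varepsilon/2)\kappa^*$ this implies $H_{m-1}\le H_m\exp(-\varepsilon\mu^*/(2a\kappa^*))$. Start from $H_m\le a$ at the largest such $m$ and iterate downwards. For $m\le(1-\varepsilon)\kappa^*$ we obtain
$$H_{m-1}\le a\exp(-\varepsilon^2\mu^*/(4a)).$$
If $h(B_{m-1})=0$, then almost surely $V_l\cap B_{l-1}=0$ for all $l\le m$, so $T$ is independent. Hence $q(m)\le H_{m-1}$, and (2) gives (b).

For (a) repeat the argument with all $S_l=[a]$. Then (8) holds with $\mu^*$ in place of $\kappa^*$. Now $h(B_m)=a+\dim B_m-\dim B_{m+1}$ is almost surely constant, so $H_m$ is an integer. For $m<\mu^*$, (8) shows that $H_m>0$ implies $H_{m-1}\le H_m-1$. If $m:=\lceil\mu^*\rceil-a$ is positive, it follows that $H_{m-1}=0$, and so $d_{VC}\ge m$. $\square$

*Remark.* If the output nodes have separate weights and are fed by $n$ linearly independent hidden functions, then $\mu^*\ge d_{VC}\ge n$. So the formula applies whenever the last hidden layer is wide compared with $a\ln2a$, whatever the sharing below it.

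**II)** Lemma 1 also applies without linearization. Let $\Omega,D\subset\mathbb Z^n$ be finite and nonempty, with $|\Omega|=a$. An input assigns a vector in $\mathbb R^k$ to each site of $\Omega+D$. Its window on $o+D$ is denoted $x[o]\in\mathbb R^d$, where $d=k|D|$. The convolutional architecture with $\beta$ hidden node classes is
$$F_o=\sum_{j=1}^{\beta}v_j\tanh(w_j\cdot x[o]),\qquad o\in\Omega.\tag{9}$$
For $n=1$ it is a time delay network.

**Theorem 4.** *For the architecture (9) and almost all $X$,*
$$\Delta(X)\ge C(ma,\beta d).$$
*In particular $d_{VC}\ge\lfloor\beta d/a\rfloor$ and $c\ge\lfloor2\beta d/a\rfloor$. This holds even with the output weights fixed to $v_j=2^j$.*

*Proof.* With these $v_j$, the map $F$ is odd and analytic in $w\in\mathbb R^p$, where $p=\beta d$. We show that for almost all $X$ every set of at most $p$ of the $ma$ outputs is free. Then there are exactly $C(ma,p)$ good sets, and Lemma 1 applies.

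Order the input variables lexicographically by site and channel. This order is invariant under translations. For $w$ on the unit sphere let $\xi$ be the last window coordinate at which some $w_j$ is nonzero. The sphere splits into finitely many semialgebraic parts on which $\xi$ is constant.

On one such part, $F_o(w,x_l)$ depends only on the variables of $x_l$ up to the translate $\xi+o$. Its limits as this variable tends to $\pm\infty$ differ by twice a nonempty sum of distinct terms $\pm2^j$, which is not zero. So for all values of the other variables it has only countably many zeros in this variable. Different pairs $(l,o)$ single out different variables.

Let $Y$ be the set of $(w,X)$, with $w$ in this part, at which the outputs in $T$ vanish. Solving the equations in increasing order shows that forgetting the $|T|$ distinguished variables maps $Y$ with countable fibres. The semianalytic set $Y$ is a countable union of manifolds, which therefore have dimension at most $p-1+me-|T|$. By Sard's theorem its fibre over almost every $X$ has dimension at most $p-1-|T|$. There are finitely many parts and sets $T$, so the claim follows. $\square$

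*Remark.* For $\beta=1$ the signs are those of a structured layer. So the upper bound $C(ma,d)$ of [12] is exact for every convolution on $\mathbb Z^n$, with no condition on the sizes. For $a=1$ the network is fully connected. There about $\beta d$ arbitrary labels were known to be storable with threshold nodes [3], and about $\beta d/2$ real values with smooth nodes [14].

## 4 Conclusion

The capacity of a layer with shared weights is not determined by the number of its free parameters. It is asymptotic to $\min_U r(U)/\varphi(U)$. The classical bound $2p/a$ is the single term $U=\mathbb R^a$ of this minimum. That term is decisive for convolutions, while other symmetries lose a factor that can now be computed. The same quantities give the Vapnik-Chervonenkis dimension and the growth function. All values are attained on almost all inputs, so they hold for every input distribution with a density.

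For multi-layer networks we obtained the capacity under output training and under linearization, and a lower bound for trained convolutional tanh layers. We have not determined the capacity of a general nonlinear network with all layers trained. Also open is the case of layers whose number of output orbits is comparable to $\mu$ or larger, where the remark after Example 3 shows that further obstructions appear.
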